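# SHORT PROOFS OF THE CONDITION NUMBER BOUNDS FOR DIFFERENCE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Chen, and Anitescu showed that differencing can keep the condition number of a covariance matrix bounded as observations accumulate in a fixed domain. Their results cover arbitrary locations on an interval when the spectral density decays like $\omega^{-2}$ or $\omega^{-4}$, and regular grids in $\mathbb R^d$ when it is comparable to $(1+\|\boldsymbol\omega\|)^{-4\tau}$ for a positive integer $\tau$. This paper gives short, self-contained proofs of all these results under the original hypotheses. In one dimension, integration by parts and the binomial theorem replace the theory of equivalent Gaussian measures. On a grid, the lower eigenvalue bound follows from one application of Jensen's inequality. Combined with de Boor's stability theorem for B-splines, the one-dimensional argument also covers the decay $\omega^{-2\tau}$ for every positive integer $\tau$.

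## 1. Introduction

Likelihood computations for a random process require solving linear systems with its covariance matrix. When the observations fill a bounded region, this matrix becomes nearly singular and iterative solvers slow down. Stein, Chen, and Anitescu [11] proved that, for certain spectral densities, suitably scaled differences of the observations have a covariance matrix with uniformly bounded condition number. Such a bound also controls the statistical efficiency of stochastic score equations [12]. Related filters have since been developed for scattered locations (see, e.g., [2, 7]). We know of no proof of the theorems of [11] simpler than the original, and the purpose of this paper is to supply one.

Let $Z$ be a real stationary process on $\mathbb R^d$ with covariance function $k$ and spectral density $f$. Thus $f$ is even, nonnegative, and integrable, and $k(\boldsymbol x)=\int f(\boldsymbol\omega)e^{i\boldsymbol\omega^T\boldsymbol x}\,d\boldsymbol\omega$. We regard a linear combination of observations as a functional $\lambda[g]=\sum_l\lambda_l\,g(\boldsymbol x_l)$, which can be applied to any function $g$. Then

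$$
\sigma(\lambda)^2:=\operatorname{var}\lambda[Z]=\int_{\mathbb R^d} f(\boldsymbol\omega)\,|\hat\lambda(\boldsymbol\omega)|^2\,d\boldsymbol\omega,
\qquad
\hat\lambda(\boldsymbol\omega)=\sum_l\lambda_l e^{i\boldsymbol\omega^T\boldsymbol x_l}.
\tag{1.1}
$$

All locations lie in $[0,T]^d$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $T$ and $f$, and $A\asymp B$ if also $B\lesssim A$. If the filtered observations $Y_j$ have covariance matrix $K$, then $\boldsymbol a^TK\boldsymbol a=\sigma(\lambda)^2$ for $\lambda=\sum_j a_jY_j$. The task is to compare this variance with $\|\boldsymbol a\|^2$.

In one dimension the hypotheses concern only the tail of $f$, so $f$ may be unbounded, or vanish, on a long interval of low frequencies. The proofs in [11] handle this by a chain of equivalences of Gaussian measures, taken from [6, 10], that ends at Brownian motion or its integral. These are treated as intrinsic random functions, and their filtered covariance matrices are computed entry by entry.

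We use no reference process and compute no covariances. Integration by parts gives $|\hat\lambda|=|\omega|^\tau|\hat u|$, where $u$ is a step function ($\tau=1$) or a broken line ($\tau=2$) on $[0,T]$ whose $L^2$ norm is comparable to $\|\boldsymbol a\|$. It remains to see that a fixed fraction of the energy of $u$ lies at high frequencies. This is a classical form of the uncertainty principle (see [9], and [8] for much more general results), and we prove it in a few lines from the binomial theorem.

On a grid we start, as does [11], from the Fourier symbol of the discrete Laplacian. We then dispense with the aliased spectral density, its limit as the spacing tends to zero, and the separate treatment of a ball around the origin.

Sections 2 and 3 prove the five results of [11], numbered as they are there, using nothing beyond Plancherel's theorem and elementary inequalities. Section 4 gives two extensions, which the earlier sections do not use.

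## 2. Filters in one dimension

Take locations $0\le x_0<x_1<\cdots<x_n\le T$, with gaps $d_j=x_j-x_{j-1}$. The hypothesis is that $f(\omega)\omega^{2\tau}$ stays bounded away from $0$ and $\infty$ as $\omega\to\infty$. Equivalently, there are positive constants $c_0,c_1,R$ such that

$$
c_0\le f(\omega)\,\omega^{2\tau}\le c_1\qquad\text{for }|\omega|>R. \tag{2.1}
$$

The bounds will be expressed through

$$
\kappa_\tau=9^{\lceil 4RT\rceil}\,\frac{2\pi c_1+TR^{2\tau}k(0)}{c_0},
$$

which depends neither on $n$ nor on the locations.

For $\tau=1$, let $K^{(1)}$ be the covariance matrix of

$$
Y^{(1)}_j=\frac{Z(x_j)-Z(x_{j-1})}{\sqrt{d_j}},\qquad j=1,\dots,n.
$$

**Theorem 2.1.** *If (2.1) holds with $\tau=1$, then the condition number of $K^{(1)}$ is at most $\kappa_1$.*

Adjoining $Y_0^{(1)}=Z(x_0)$ makes the filter invertible. Call the enlarged covariance matrix $\tilde K^{(1)}$.

**Corollary 2.2.** *If (2.1) holds with $\tau=1$, then the condition number of $\tilde K^{(1)}$ is bounded in terms of $T$ and $f$ alone.*

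For $\tau=2$, let $K^{(2)}$ be the covariance matrix of

$$
Y^{(2)}_j=\frac{[Z(x_{j+1})-Z(x_j)]/d_{j+1}-[Z(x_j)-Z(x_{j-1})]/d_j}{2\sqrt{d_j+d_{j+1}}},\qquad j=1,\dots,n-1.
$$

**Theorem 2.3.** *If (2.1) holds with $\tau=2$, then the condition number of $K^{(2)}$ is at most $3\kappa_2$.*

Here the filter is completed by

$$
Y^{(2)}_0=Z(x_0)+Z(x_n),\qquad Y^{(2)}_n=\frac{Z(x_n)-Z(x_0)}{x_n-x_0},
$$

and the enlarged covariance matrix is $\tilde K^{(2)}$.

**Corollary 2.4.** *If (2.1) holds with $\tau=2$, then the condition number of $\tilde K^{(2)}$ is bounded in terms of $T$ and $f$ alone.*

### 2.1. Energy at high frequencies

The proof of the next lemma cuts a binomial expansion in the middle, a device familiar from the construction of maximally flat filters and wavelets [5, 4].

**Lemma 2.5.** *Let $W$ be a real random variable, $h>0$, and $N$ a positive integer. If $\mathrm E\,e^{imhW}=0$ for all integers $m\ge N$, then*

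$$
\Pr\{|W|>1/(4h)\}\ge\tfrac34\,9^{-N}.
$$

*Proof.* Put $z=e^{ihW}$ and expand

$$
1=\{z+(1-z)\}^{2N}=\sum_{m=0}^{2N}\binom{2N}{m}z^m(1-z)^{2N-m}.
$$

The terms with $m\ge N$ are polynomials divisible by $z^N$, so they have mean zero. Hence the sum $S$ of the terms with $m<N$ has mean one. We always have $|S|\le(1+2)^{2N}=9^N$. If $|W|\le1/(4h)$, then $|1-z|\le\frac14$, and so $|S|\le2^{2N}4^{-N-1}=\frac14$. Therefore $1\le\frac14+9^N\Pr\{|W|>1/(4h)\}$. ∎

For a function $u$, write $\hat u(\omega)=\int u(x)e^{i\omega x}dx$, and let $\|u\|$ be its $L^2$ norm.

**Proposition 2.6.** *Assume (2.1) for a positive integer $\tau$. If a real $u\in L^2(\mathbb R)$ vanishes outside an interval of length $T$, then*

$$
c_0\,9^{-\lceil4RT\rceil}\|u\|^2\le\int f(\omega)\,\omega^{2\tau}|\hat u(\omega)|^2\,d\omega\le\{2\pi c_1+TR^{2\tau}k(0)\}\|u\|^2. \tag{2.2}
$$

*Proof.* We may take $\|u\|=1$. By Plancherel's theorem, $|\hat u|^2/(2\pi)$ is the density of a random variable $W$, and $\mathrm E\,e^{itW}=\int u(x)u(x+t)\,dx=0$ for $t\ge T$. Lemma 2.5 with $h=1/(4R)$ and $N=\lceil4RT\rceil$ gives

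$$
9^{-N}\le\int_{|\omega|>R}|\hat u|^2\,d\omega\le2\pi .
$$

So the frequencies $|\omega|>R$ contribute between $c_09^{-N}$ and $2\pi c_1$ to the integral in (2.2). The others contribute at most $TR^{2\tau}k(0)$, because $|\hat u|^2\le T$ by the Cauchy–Schwarz inequality. ∎

If a functional has the form $\lambda[g]=\int u\,g^{(\tau)}dx$ for smooth $g$, then $\hat\lambda=(i\omega)^\tau\hat u$. By (1.1), the integral in (2.2) is then $\sigma(\lambda)^2$. Since the two constants in (2.2) have ratio $\kappa_\tau$, it remains only to find $u$ and its norm.

### 2.2. Proof of Theorem 2.1

Let $u=a_j/\sqrt{d_j}$ on $(x_{j-1},x_j)$, and $u=0$ outside $[x_0,x_n]$. Then

$$
\sum_j a_jY_j^{(1)}[g]=\int u\,g'\,dx,\qquad\|u\|^2=\|\boldsymbol a\|^2,
$$

and (2.2) proves the theorem. ∎

### 2.3. Proof of Theorem 2.3

Set $u_0=u_n=0$ and $u_j=a_j/(2\sqrt{d_j+d_{j+1}})$ for $0<j<n$. Let $u$ interpolate the points $(x_j,u_j)$ linearly and vanish outside $[x_0,x_n]$. Integrating and then summing by parts,

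$$
\int u\,g''\,dx=-\sum_{j=1}^n(u_j-u_{j-1})\frac{g(x_j)-g(x_{j-1})}{d_j}=\sum_{j=1}^{n-1}a_jY_j^{(2)}[g].
$$

We estimate $\|u\|$ one interval at a time, as is usual for finite element mass matrices [13]. The integral of $u^2$ over $[x_{j-1},x_j]$ is $d_j(u_{j-1}^2+u_{j-1}u_j+u_j^2)/3$, which lies between $\frac16$ and $\frac12$ times $d_j(u_{j-1}^2+u_j^2)$. Since $\sum_jd_j(u_{j-1}^2+u_j^2)=\|\boldsymbol a\|^2/4$,

$$
\tfrac1{24}\|\boldsymbol a\|^2\le\|u\|^2\le\tfrac18\|\boldsymbol a\|^2,
$$

and (2.2) proves the theorem. ∎

### 2.4. Proof of Corollaries 2.2 and 2.4

Split $\lambda=\sum_{j=0}^na_jY_j^{(\tau)}$ as $\lambda'+\lambda''$, where $\lambda''$ consists of the one or two adjoined terms. Split $\boldsymbol a$ into $\boldsymbol a'$ and $\boldsymbol a''$ accordingly. We have just shown that $\sigma(\lambda')\asymp\|\boldsymbol a'\|$. Also $\sigma(\lambda'')\lesssim\|\boldsymbol a''\|$, because $\operatorname{var}Y_0^{(\tau)}\le4k(0)$ and, when $\tau=2$, (1.1) gives $\operatorname{var}Y_n^{(2)}\le\int\omega^2f\,d\omega<\infty$. Thus $\sigma(\lambda)\lesssim\|\boldsymbol a\|$. For the reverse inequality it suffices to prove

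$$
\|\boldsymbol a''\|\lesssim\sigma(\lambda), \tag{2.3}
$$

since then $\|\boldsymbol a'\|\lesssim\sigma(\lambda')\le\sigma(\lambda)+\sigma(\lambda'')\lesssim\sigma(\lambda)$ as well.

Let $B(x)=\max(1-|x|,0)$ and $v(x)=\sum_l\lambda_lB(x-x_l)$. Then $v$ vanishes outside $[-1,T+1]$. Since $\hat B(\omega)=4\sin^2(\omega/2)/\omega^2$, we have $|\omega|^\tau|\hat v|\le4|\hat\lambda|$ for $\tau=1,2$. Proposition 2.6, with $T+2$ in place of $T$, gives $\|v\|\lesssim\sigma(\lambda)$. Because $B$ is even and has integral one, every affine function $q$ satisfies

$$
|\lambda[q]|=\Big|\int v\,q\,dx\Big|\lesssim\sigma(\lambda)\max_{[-1,T+1]}|q|.
$$

For $\tau=1$ we have $a_0=\lambda[1]$. For $\tau=2$ we have $a_0=\lambda[1]/2$ and $a_n=\lambda[x-(x_0+x_n)/2]$. This proves (2.3). ∎

## 3. Filter on a $d$-dimensional grid

Let $\delta=T/n$, and observe $Z$ at the points $\delta\boldsymbol j$ with $\boldsymbol j\in\{0,\dots,n\}^d$. With $\boldsymbol e_1,\dots,\boldsymbol e_d$ the coordinate vectors, the discrete Laplacian is

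$$
\Delta Z(\boldsymbol x)=\sum_{m=1}^d\{Z(\boldsymbol x-\delta\boldsymbol e_m)-2Z(\boldsymbol x)+Z(\boldsymbol x+\delta\boldsymbol e_m)\}.
$$

For $n\ge2\tau$, let $K^{[\tau]}$ be the covariance matrix of the variables $\Delta^\tau Z(\delta\boldsymbol j)$, $\boldsymbol j\in\{\tau,\dots,n-\tau\}^d$.

**Theorem 3.1.** *If $f(\boldsymbol\omega)\asymp(1+\|\boldsymbol\omega\|)^{-4\tau}$ on $\mathbb R^d$ for a positive integer $\tau$, then the condition number of $K^{[\tau]}$ is bounded in terms of $T$ and $f$ alone.*

Note that $4\tau>d$, since $f$ is integrable.

### 3.1. Proof of Theorem 3.1

Take $\|\boldsymbol a\|=1$, and put

$$
p(\boldsymbol\theta)=(2\pi)^{-d}\Big|\sum_{\boldsymbol j}a_{\boldsymbol j}e^{i\boldsymbol\theta^T\boldsymbol j}\Big|^2,\qquad
s(\boldsymbol\theta)=\sum_{m=1}^d4\sin^2\frac{\theta_m}2,\qquad
r(\boldsymbol\theta)=\frac{s(\boldsymbol\theta)}{(\delta+\|\boldsymbol\theta\|)^2}.
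$$

The function $p$ is a probability density on $Q=[-\pi,\pi]^d$ and on each translate of $Q$. The operator $\Delta$ multiplies $e^{i\boldsymbol\omega^T\boldsymbol x}$ by $-s(\delta\boldsymbol\omega)$. So (1.1), with $\boldsymbol\theta=\delta\boldsymbol\omega$, gives

$$
\frac{\delta^{d-4\tau}}{(2\pi)^d}\,\boldsymbol a^TK^{[\tau]}\boldsymbol a
=\int_{\mathbb R^d}\delta^{-4\tau}f(\boldsymbol\theta/\delta)\,s^{2\tau}p\,d\boldsymbol\theta
\asymp\int_{\mathbb R^d}r^{2\tau}p\,d\boldsymbol\theta. \tag{3.1}
$$

We show that the last integral is $\asymp1$.

For the upper bound, use $s\le\min(\|\boldsymbol\theta\|^2,4d)$. On $Q$ this gives $r\le1$. On $Q+2\pi\boldsymbol l$ with $\boldsymbol l\in\mathbb Z^d\setminus\{\boldsymbol 0\}$, we have $\|\boldsymbol\theta\|\ge\pi\|\boldsymbol l\|$, so $r\le d/\|\boldsymbol l\|^2$. The integral is therefore at most $1+d^{2\tau}\sum_{\boldsymbol l\ne\boldsymbol 0}\|\boldsymbol l\|^{-4\tau}<\infty$.

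For the lower bound, use $s\ge4\|\boldsymbol\theta\|^2/\pi^2$ on $Q$. Writing $t=n\|\boldsymbol\theta\|$, we find that on $Q$,

$$
r\ge\frac4{\pi^2}\Big(\frac t{T+t}\Big)^2\ge\frac{4\min(t,2)^2}{\pi^2(T+2)^2}\ge\gamma\,(1-\cos n\theta_1),\qquad\gamma=\frac8{\pi^2(T+2)^2}.
$$

The trigonometric polynomial $p$ has degree less than $n$ in $\theta_1$, so $\int_Qp\cos n\theta_1\,d\boldsymbol\theta=0$. By Jensen's inequality,

$$
\int_Qr^{2\tau}p\,d\boldsymbol\theta\ge\Big(\int_Qr\,p\,d\boldsymbol\theta\Big)^{2\tau}\ge\gamma^{2\tau}.\qquad∎
$$

## 4. Further results

The authors of [11] expected their one-dimensional results to have analogues for every positive integer $\tau$. To state these, take the locations of §2 with $n\ge\tau$, and use the scaled divided differences

$$
X_j=(x_{j+\tau}-x_j)^{1/2}\,[x_j,\dots,x_{j+\tau}]Z,\qquad j=0,\dots,n-\tau.
$$

For $\tau=1,2$ these are the filters of §2, up to indexing and a constant factor.

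**Theorem 4.1.** *If (2.1) holds for a positive integer $\tau$, then the condition number of the covariance matrix of the $X_j$ is bounded in terms of $T$ and $f$ alone. The same holds after adjoining the $\tau$ variables $[x_0,\dots,x_m]Z$, $0\le m<\tau$, which make the filter invertible.*

On the grid, Lemma 2.5 allows us to drop the hypothesis at low frequencies.

**Theorem 4.2.** *The conclusion of Theorem 3.1 holds if, for a positive integer $\tau$ and some $R>0$, the spectral density satisfies $f(\boldsymbol\omega)\asymp\|\boldsymbol\omega\|^{-4\tau}$ on $\{\|\boldsymbol\omega\|>R\}$.*

### 4.1. Proof of Theorem 4.1

Let $M_j$ be the B-spline with knots $x_j,\dots,x_{j+\tau}$, normalized to have integral one. It vanishes outside $[x_j,x_{j+\tau}]$. We quote two facts. The first is the formula of Curry and Schoenberg [3]: for smooth $g$,

$$
[x_j,\dots,x_{j+\tau}]g=\frac1{\tau!}\int M_j\,g^{(\tau)}dx. \tag{4.1}
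$$

The second is de Boor's stability theorem [1]: there is a constant $D_\tau$, independent of the knots and their number, such that

$$
D_\tau^{-1}\|\boldsymbol a\|\le\Big\|\sum_ja_j\Big(\frac{x_{j+\tau}-x_j}\tau\Big)^{1/2}M_j\Big\|\le\|\boldsymbol a\|.
$$

Together they show that $\sum_ja_jX_j[g]=\int u\,g^{(\tau)}dx$, where $u$ is supported in $[0,T]$ and $\|u\|\asymp\|\boldsymbol a\|$. Proposition 2.6 gives the first assertion.

For the second we follow §2.4. By (4.1) at order $m$, the variance of $[x_0,\dots,x_m]Z$ is at most $\int\omega^{2m}f\,d\omega<\infty$. So only (2.3) needs proof. Take for $B$ the $\tau$-fold convolution of the indicator of $[-\frac12,\frac12]$, and define $v$ as before. Then $|\omega|^\tau|\hat v|\le2^\tau|\hat\lambda|$, and Proposition 2.6 with $T+\tau$ in place of $T$ gives $\|v\|\lesssim\sigma(\lambda)$.

The coefficient of $[x_0,\dots,x_m]$ in $\lambda$ is $\lambda[P_m]$, where $P_m(x)=\prod_{l<m}(x-x_l)$. Convolution with $B$ preserves leading terms, so it is invertible on polynomials of degree less than $\tau$. Hence $P_m=B*q_m$ for a polynomial $q_m$ whose coefficients are bounded in terms of $T$ and $\tau$. It follows that $|\lambda[P_m]|=|\int v\,q_m\,dx|\lesssim\sigma(\lambda)$, which is (2.3). ∎

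### 4.2. Proof of Theorem 4.2

The equality in (3.1) still holds. Since $p\le n^d$, the ball $\|\boldsymbol\theta\|\le R\delta$ contributes at most $T^dR^{4\tau}k(\boldsymbol 0)$ to the first integral there. Outside the ball, the integrand is comparable to $(s/\|\boldsymbol\theta\|^2)^{2\tau}p$, to which the upper estimate of §3.1 applies unchanged.

For the lower bound, suppose first that $n\ge4RT$. Choose an integer $h$ between $1/(8R\delta)$ and $1/(4R\delta)$, and let $N=\lceil8RT\rceil$, so that $Nh\ge n$. Lemma 2.5 then applies to $\theta_1$ under the density $p$ on $Q$. It shows that the part of $Q$ outside the ball has probability at least $\frac34 9^{-N}$. Since $s/\|\boldsymbol\theta\|^2\ge4/\pi^2$ there, the integral is $\gtrsim1$. For each of the finitely many remaining $n$, the matrix $K^{[\tau]}$ is positive definite, because the integrand is positive almost everywhere outside the ball. ∎

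## 5. Conclusions

The lower eigenvalue bounds above have a common source: a function or sequence supported in the observation domain is orthogonal to its translates by $T$ or more along an axis. Under the hypothesis of Theorem 3.1, one such translate and Jensen's inequality suffice. When only the tail of $f$ is controlled, finitely many translates and the binomial theorem suffice. In one dimension the locations enter only through the $L^2$ norm of a spline, which explains why their spacing needs no restriction. Irregular locations in higher dimensions, and a full rank version of the Laplacian filter, are not treated here.
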